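\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage[parfill]{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\textsf{NP}}
\newcommand{\AND}{\textsf{AND}}
\newcommand{\OR}{\textsf{OR}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\cpc}{\textsc{Colored Pattern Cover}}

\title{Hardness of Learning DNFs using Polynomially Many Halfspaces}
\author{Claude}
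\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghoshal and Saket (STOC 2021) proved that it is \NP-hard to weakly learn a $2$-term DNF, or a noisy \AND, with any function of a constant number of halfspaces. We extend their theorem to polynomially many halfspaces and polynomially small advantage. There is a constant $\gamma>0$ such that, given a list of labeled points of $\{0,1\}^n$, the following cases are \NP-hard to tell apart.
\begin{itemize}
\item YES Case. Some $2$-term DNF is correct on the whole list, and one of its terms alone is correct on a $1-2^{-\sqrt{\log n}}$ fraction of it.
\item NO Case. For every $\ell$, every boolean function of $\ell$ halfspaces is correct on at most a $1/2+\ell n^{-\gamma}$ fraction of the list.
\end{itemize}
Under randomized quasi-polynomial reductions, every $\gamma<1/3$ is attained. The exponent $1/3$ is optimal: in the YES case a polynomial time algorithm fits the list with a function of $\widetilde O(n^{1/3})$ halfspaces. With \AND s in place of halfspaces the optimal exponent is $1/2$, and in that case the matching algorithm is also a PAC learner.
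\end{abstract}

\section{Introduction}

A $t$-term DNF is an \OR\ of $t$ \AND s of boolean literals. In Valiant's PAC model~\cite{Val84}, a learner sees random points labeled by an unknown formula and must output a hypothesis that is accurate on the same distribution. A \emph{weak} learner only needs some advantage over accuracy $1/2$. For DNFs with few terms, the complexity of learning depends on the form that the hypothesis is allowed to take.

A $2$-term DNF can be learnt efficiently by a CNF of width two~\cite{Val84,PV88}. It is \NP-hard to learn it by a $2$-term DNF~\cite{PV88}, or by a DNF with any constant number of terms~\cite{ABF08}, even weakly~\cite{KS08a}. A halfspace, that is, the indicator of $\langle\mb{w},\mb{x}\rangle+\theta\ge 0$, is more expressive than a term. Feldman, Guruswami, Raghavendra and Wu~\cite{FGRW12} showed that it is nevertheless hard to weakly learn a noisy \AND\ by one halfspace. Khot and Saket~\cite{KS08b} showed that an intersection of two halfspaces is hard to weakly learn by functions of constantly many halfspaces.

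Ghoshal and Saket~\cite{GS21} unified these results. For all constants $\ell,\nu,\zeta>0$, they proved it \NP-hard to distinguish two kinds of explicitly listed distributions. The first kind is realized by a $2$-term DNF, one of whose terms has error at most $\zeta$. On the second kind, no function of $\ell$ halfspaces has accuracy above $1/2+\nu$. This is the strongest published result for the problem that we know of. At the other extreme, every function on $\{0,1\}^n$ is a function of $n$ halfspaces. This leaves the question:
\begin{equation}
\text{How many halfspaces does an efficient algorithm need to fit a $2$-term DNF?}\label{eq:question}
\end{equation}

We first show that the answer is polynomial in $n$. In the hardness theorems, a distribution is given as the uniform distribution on a list of $\mathrm{poly}(n)$ labeled points.

\begin{theorem}\label{thm:main}
There is a constant $\gamma>0$ for which the following problem is \NP-hard under deterministic polynomial time reductions. Given a distribution $\mc{D}$ on $\{0,1\}^n\times\{0,1\}$, distinguish between:
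\begin{itemize}
\item \textnormal{YES Case:} There are two \AND s $\mc{A}_1,\mc{A}_2$ with
\[
\Pr_{(\mb{x},a)\sim\mc{D}}[(\mc{A}_1(\mb{x})\vee\mc{A}_2(\mb{x}))=a]=1,
\qquad
\Pr_{(\mb{x},a)\sim\mc{D}}[\mc{A}_1(\mb{x})=a]\ge 1-2^{-\sqrt{\log n}}.
\]
\item \textnormal{NO Case:} For every $\ell\ge1$, every boolean function $f$ of $\ell$ halfspaces has
\[
\Pr_{(\mb{x},a)\sim\mc{D}}[f(\mb{x})=a]\le\frac12+\frac{\ell}{n^{\gamma}}.
\]
\end{itemize}
\end{theorem}

This improves all three parameters of~\cite{GS21} on a single instance. A learner can be run on $\mc{D}$ and its hypothesis checked on the list. So unless $\NP=\textsf{RP}$, no polynomial time learner achieves advantage above $n^{-\gamma/2}$ with an efficiently evaluable function of $n^{\gamma/2}$ halfspaces. Such functions include all polynomial size threshold networks whose inputs feed only into $n^{\gamma/2}$ first-layer gates, whatever their depth and weights.

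The constant $\gamma$ in Theorem~\ref{thm:main} is small. A slightly slower reduction gives the optimal one.

\begin{theorem}\label{thm:tight}
For every $\eps>0$, the problem of Theorem~\ref{thm:main} with $\gamma=1/3-\eps$ is \NP-hard under bounded-error randomized reductions that take time $s^{O(\log s)}$ on inputs of size $s$. If the NO case is only required for functions of $\ell$ \AND s, then the same holds with $\gamma=1/2-\eps$.
\end{theorem}

\begin{theorem}\label{thm:alg}
Given $T$ points of $\{0,1\}^n$ labeled by a $2$-term DNF, one can find in deterministic polynomial time
\begin{itemize}
\item[(i)] a function of $O(n^{1/3}\log^2(nT))$ halfspaces, and
\item[(ii)] a function of $O(n^{1/2}\log^2(nT))$ \AND s,
\end{itemize}
each efficiently evaluable and correct on all $T$ points. Moreover, $2$-term DNFs are PAC learnable to error $\eps$ in polynomial time by functions of $O(n^{1/2}\log^2(n/\eps))$ \AND s.
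\end{theorem}

Assume that $\NP\not\subseteq\textsf{BPTIME}(s^{O(\log s)})$. For explicitly listed distributions, which is the setting of~\cite{GS21}, the exponent in \eqref{eq:question} is then exactly $1/3$. This holds both for fitting exactly and for achieving a constant advantage. For functions of \AND s the exponent is exactly $1/2$, both for lists and for PAC learning. The hypothesis in Theorem~\ref{thm:alg}(i) uses look-up tables and need not generalize. For PAC learning by functions of halfspaces, our results therefore place the exponent in $[1/3,1/2]$ without determining it.

\subsection{Other Related Work}

Bhattacharyya, Ghoshal and Saket~\cite{BGS18} proved that noisy halfspaces are hard to weakly learn by polynomial thresholds of any constant degree. No such extension is possible for $2$-term DNFs, since one quadratic threshold suffices to learn them. Hardness for unrestricted hypotheses is known under average-case or lattice assumptions for DNFs with a growing number of terms~\cite{DS16} and for intersections of a growing number of halfspaces~\cite{Tie24}. On the algorithmic side, Alman, Patel and Servedio~\cite{APS26} recently gave a subexponential time learner for functions of constantly many halfspaces. These works concern richer target classes and do not address \eqref{eq:question}.

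\subsection{Overview of the Reduction}

After negating the labels, the target is an \AND\ of two clauses. We take two devices from~\cite{GS21}. The first is to couple a $0$-point with a $1$-point so that any one halfspace rarely separates them. A union bound then handles every function of $\ell$ halfspaces. The second is to hide the difference between the two points under noise on duplicated coordinates. The reduction of~\cite{GS21} starts from Smooth Label Cover with a smoothness parameter that grows with $\ell$, and it has polynomial size only for constant $\ell$. We use a different starting point and a different way to obtain perfect completeness.

\textbf{One clause.} Take a PCP with polynomially small error and, as in~\cite{FGLSS96}, introduce one variable for each accepting view of each test. A correct proof defines a clause, namely the \OR\ of the views that agree with it. Switching on all views of a random test satisfies this clause. We call these views the \emph{signal}, and add them only to the $1$-point.

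A dishonest clause may mix views from many proofs. To defeat it, we mark some symbols at the queried positions and switch on, in both points, views of other tests that contain a marked symbol. This is the \emph{noise}. A clause that uses many symbols per position is already satisfied by the noise. A clause that uses few symbols rarely meets the signal, by the soundness of the PCP.

\textbf{Two clauses.} The noise sometimes satisfies the honest clause too. With two clauses, driven by independent tests $i$ and $j$, we must ensure that it \emph{never} satisfies both. For this we give colors to the marked symbols and make a copy of the variables for each color. A copy receives only the noise of its own color. The correct proof meets a set $S_i$ of at most $r$ colors in test $i$.

Now fix a tournament on the colors in which any $r$ colors are all beaten by a single color. Erd\H{o}s~\cite{Erd63} showed that $2^{O(r)}$ colors suffice. The variables of the first clause are also indexed by $j$, so that clause can use a color $c_j$ beating all of $S_j$. Likewise the second clause uses a color $c_i$ beating all of $S_i$. If the noise satisfies the first clause then $c_j\in S_i$, so $c_i$ beats $c_j$. If it satisfies the second then $c_j$ beats $c_i$. These cannot both happen. Since $i$ and $j$ are independent, the extra index does not help a dishonest hypothesis.

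The price is that the PCP must remain sound when $2^{O(r)}$ symbols are allowed at each position. The PCP of Dinur, Fischer, Kindler, Raz and Safra~\cite{DFKRS11} has enough room. After sequential repetition it has $r=O(\log^{1/3}s)$, and it tolerates $2^{\Omega(\log^{2/3}s)}$ symbols.

\textbf{The exponents.} With $N$ tests, the two indices account for $N^2$ coordinates. Duplicating each coordinate $N$ times gives about $N^2$ noise coordinates in a point, so that a halfspace notices the signal with probability about $1/N$. If the PCP has few accepting views per test, then $n\approx N^3$, which gives the exponent $1/3$. Against \AND s no duplication is needed, and $n\approx N^2$.

\subsection{Organization}

Section~\ref{sec:prelim} collects tools and defines the problem we reduce from. Section~\ref{sec:red} gives the reduction and derives Theorems~\ref{thm:main} and~\ref{thm:tight}. Sections~\ref{sec:comp} and~\ref{sec:sound} prove completeness and soundness, the latter using a lemma proved in Section~\ref{sec:struct}. Section~\ref{sec:cpc} proves that the starting problem is hard, and Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. Appendix~\ref{sec:LO} constructs the noise distribution that makes Theorem~\ref{thm:main} deterministic.

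\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. The letter $s$ denotes the size of a 3SAT formula, which we assume to be sufficiently large.

For a distribution $\mc{N}$ on a boolean cube, let $\beta_{\mc{N}}(K)$ be the supremum of
\[
\Pr_{\mb{z}\sim\mc{N}}\big[\langle\mb{w},\mb{z}\rangle\in[\theta,\theta+1)\big]
\]
over all $\theta\in\R$ and all real vectors $\mb{w}$ with at least $K$ entries of magnitude at least $1$. It is non-increasing in $K$.

\begin{lemma}[Littlewood--Offord--Erd\H{o}s~\cite{Erd45}]\label{lem:LO}
If $\mc{N}$ is uniform, then $\beta_{\mc{N}}(K)\le\binom{K}{\lfloor K/2\rfloor}2^{-K}\le(K+1)^{-1/2}$.
\end{lemma}

The following version has small support. It is proved in Appendix~\ref{sec:LO}.

\begin{lemma}\label{lem:dLO}
There are constants $\gamma_1\in(0,1)$ and $K_0$ such that, given $n\ge K\ge K_0$, one can list in time $\mathrm{poly}(n)$ a multiset in $\{0,1\}^n$ whose uniform distribution $\mc{N}$ has $\beta_{\mc{N}}(K)\le K^{-\gamma_1}$.
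\end{lemma}

In a \emph{tournament}, exactly one of any two distinct vertices beats the other, and no vertex beats itself.

\begin{lemma}[Erd\H{o}s~\cite{Erd63}]\label{lem:tour}
If $r\ge1$ and $v\ge8^r$, there is a tournament on $v$ vertices in which, for every set of at most $r$ vertices, some vertex beats all of them.
\end{lemma}
\begin{proof}
It suffices to treat sets of size exactly $r$. We have $2^r\le v^{1/3}$ and $r\le v/8$. So a random tournament fails with probability at most
\[
v^r(1-2^{-r})^{v-r}\le\exp\big((\ln v)^2/\ln8-\tfrac78v^{2/3}\big).
\]
This is less than $1$ because $(\ln v)^2\le9e^{-2}v^{2/3}$.
\end{proof}

We use the standard constructions of $O(1)$-wise independent variables from seeds of logarithmic length, and the following facts about expanders.

\begin{theorem}[see \cite{Vad12}, and \cite{Hea08} for (ii)]\label{thm:exp}
Given $\lambda\le1/2$ and a set $V$ whose size is a power of two, one can construct in time $\mathrm{poly}(|V|/\lambda)$ a regular multigraph on $V$ of degree $\lambda^{-O(1)}$ such that a random walk $v_1,\dots,v_m$ with uniform start satisfies the following.
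\begin{itemize}
\item[(i)] It stays inside a given set of density $\mu$ with probability at most $(\mu+\lambda)^m$.
\item[(ii)] For any $f_1,\dots,f_m:V\to[0,1]$, the sum $\sum_jf_j(v_j)$ differs from its mean by $\eps m$ or more with probability at most $2e^{-\Omega(\eps^2m)}$.
\end{itemize}
\end{theorem}

\subsection{Colored Pattern Cover}

\begin{definition}
An instance $\mc{L}$ of \cpc\ has a finite set $U$ of \emph{atoms}, a number $h\ge16$ of \emph{colors}, and $N$ \emph{tests}. Test $i$ consists of \emph{patterns} $P_{i,1},\dots,P_{i,F}\subseteq U$ and \emph{color classes} $M_{i,1},\dots,M_{i,h}\subseteq U$. The color classes need not be disjoint or cover $U$.

A set $W\subseteq U$ \emph{passes} test $i$ if it contains one of the patterns of that test. Put
\[
S_i(W)=\{c\in[h]:W\cap M_{i,c}\ne\emptyset\}.
\]
Test $i$ is \emph{$(W,c)$-bad} if $W$ passes it and $c\notin S_i(W)$.

The instance is \emph{complete} if some $W$ passes every test and has $|S_i(W)|\le\frac14\log h$ for all $i$. Let $\sigma(\mc{L})$ be the maximum, over $W\subseteq U$ and $c\in[h]$, of the fraction of $(W,c)$-bad tests, and let
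\[
\rho(\mc{L})=(|U|+1)\big(\sigma(\mc{L})+1/N\big).
\]
\end{definition}

The next theorem is proved in Section~\ref{sec:cpc}.

\begin{theorem}\label{thm:cpc}
There are reductions from 3SAT to \cpc\ with the following properties.
\begin{itemize}
\item[(i)] The first is deterministic, takes time $\mathrm{poly}(s)$, and has $\log h=\Theta(\log^{2/3}s)$. Satisfiable formulas give complete instances, and unsatisfiable ones give $\rho(\mc{L})\le s^{-2}$.
\item[(ii)] The second, for any constant $\eps\in(0,1)$, is randomized and takes time $s^{O(\log s)}$. It has $N\ge s$, $F\le N^{\eps}$ and $2^{4\sqrt{\log N}}\le h\le N^{\eps}$. With probability $1-o(1)$, satisfiable formulas give complete instances, and unsatisfiable ones give $\rho(\mc{L})\le N^{-1+\eps}$.
\end{itemize}
\end{theorem}

\section{Hardness Reduction}\label{sec:red}

The reduction takes an instance $\mc{L}$, an integer $D\ge1$, and a distribution $\mc{N}$ on $\{0,1\}^{\Omega}$, where
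\[
\Omega=[h]\times[N]\times[D]\times[F].
\]
The index $(c,i,d,p)$ stands for the $d$th duplicate of the pattern $P_{i,p}$ in color $c$.

\emph{Coordinate set.} A \emph{page} is a vector in $\{0,1\}^{\Omega}$. A point consists of $2N$ pages $\mb{X}_1,\dots,\mb{X}_N$ and $\mb{Y}_1,\dots,\mb{Y}_N$. The dimension is therefore $n=2hFN^2D$.

\emph{Point-label distribution.} For $i\in[N]$ and $d\in[D]$, define the noise set and the signal set
\begin{align*}
\Gamma_i&=\{(c,i',d',p)\in\Omega:\ i'\ne i,\ P_{i',p}\cap M_{i,c}\ne\emptyset\},\\
B_{i,d}&=[h]\times\{i\}\times\{d\}\times[F].
\end{align*}
These two sets are disjoint. Figure~\ref{fig:dist} defines a distribution $\wh{\mc{D}}$ on pairs of points $(\mb{x}^0,\mb{x}^1)$. The distribution $\mc{D}$ draws such a pair and a uniform bit $a$, and outputs $(\mb{x}^a,a)$.

\begin{figure}[ht]
\begin{mdframed}
\begin{enumerate}
\item Independently choose uniform $i,j\in[N]$, uniform $d,d'\in[D]$, and $\mb{z},\mb{z}'\sim\mc{N}$.
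\item Define $\mb{x}^0$ as follows. Page $\mb{X}_j$ agrees with $\mb{z}$ on $\Gamma_i$. Page $\mb{Y}_i$ agrees with $\mb{z}'$ on $\Gamma_j$. Every other coordinate is $0$.
\item Obtain $\mb{x}^1$ from $\mb{x}^0$ by setting to $1$ the coordinates $B_{i,d}$ of page $\mb{X}_j$ and the coordinates $B_{j,d'}$ of page $\mb{Y}_i$.
\end{enumerate}
\end{mdframed}
\caption{Distribution $\wh{\mc{D}}$}\label{fig:dist}
\end{figure}

For a boolean function $g$, write $\sep(g)=\Pr_{\wh{\mc{D}}}[g(\mb{x}^0)\ne g(\mb{x}^1)]$. If $f$ is any function of $g_1,\dots,g_\ell$, then
\begin{equation}\label{eq:union}
\Pr_{\mc{D}}[f(\mb{x})=a]=\frac12+\frac12\E[f(\mb{x}^1)-f(\mb{x}^0)]\le\frac12+\frac12\sum_{k=1}^{\ell}\sep(g_k).
\end{equation}

\begin{theorem}\label{thm:red}
The construction has the following properties, where $\rho=\rho(\mc{L})$.
\begin{itemize}
\item \textbf{Completeness:} If $\mc{L}$ is complete, there are \OR s $\mc{C}_1,\mc{C}_2$ such that $\mc{C}_1\wedge\mc{C}_2$ has error $0$ on $\mc{D}$, and $\mc{C}_1$ has error at most $\frac12h^{-1/2}$.
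\item \textbf{Soundness:}
\begin{itemize}
\item[(a)] Every halfspace $g$ has $\sep(g)\le2h\,(2\rho+F\beta_{\mc{N}}(D))$.
\item[(b)] If $D=N$ and $\mc{N}$ is uniform, every halfspace $g$ has $\sep(g)\le6hF\rho$.
\item[(c)] If $D=1$ and $\mc{N}$ always outputs the all-ones vector, every \AND\ $g$ has $\sep(g)\le2h\rho$.
\end{itemize}
\end{itemize}
\end{theorem}

We now derive the hardness theorems. In both proofs the labels are negated at the end. This turns $\mc{C}_1\wedge\mc{C}_2$ into the DNF with terms $\mc{A}_1=\neg\mc{C}_1$ and $\mc{A}_2=\neg\mc{C}_2$, and does not affect the NO case.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\mc{L}$ from Theorem~\ref{thm:cpc}(i). Let $D=\lceil(Fs^2)^{1/\gamma_1}\rceil$, and take $\mc{N}$ from Lemma~\ref{lem:dLO} with dimension $|\Omega|$ and $K=D$. Then $s\le n\le s^{1/\gamma}$ for some constant $\gamma>0$, and all outcomes of Figure~\ref{fig:dist} can be listed in polynomial time.

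If the formula is satisfiable, the YES case holds because $\log h=\Theta(\log^{2/3}n)$. Otherwise part (a) gives $\sep(g)\le6h/s^2\le1/s\le n^{-\gamma}$ for every halfspace $g$, and \eqref{eq:union} gives the NO case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Take $\mc{L}$ from Theorem~\ref{thm:cpc}(ii), with a parameter $\eps'$ that is sufficiently small in terms of $\eps$.

For halfspaces, use the setting of part (b), so that $n\le2N^{3+2\eps'}$. Replace $\wh{\mc{D}}$ by the uniform distribution on $n^5$ independently sampled pairs. There are $2^{O(n^2)}$ halfspaces on $\{0,1\}^n$. By Hoeffding's inequality, with probability $1-o(1)$ the sampling changes $\sep(g)$ by at most $1/n$ for all of them, and changes the error of $\mc{C}_1$ by at most $1/n$.

In the satisfiable case, $\mc{C}_1\wedge\mc{C}_2$ still has error $0$. The error of $\mc{C}_1$ is at most
\[
\tfrac12h^{-1/2}+1/n\le h^{-1/2}\le2^{-2\sqrt{\log N}}\le2^{-\sqrt{\log n}},
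\]
as $n\le N^4$. In the unsatisfiable case, every halfspace has $\sep(g)\le6N^{-1+3\eps'}+1/n\le n^{-1/3+\eps}$. Now apply \eqref{eq:union}, which holds for any distribution on pairs.

For \AND s, use the setting of part (c). Then $n\le2N^{2+2\eps'}$, and $\wh{\mc{D}}$ has only $N^2$ outcomes. The YES case follows as above. In the unsatisfiable case, every \AND\ has $\sep(g)\le2N^{-1+2\eps'}\le n^{-1/2+\eps}$.
\end{proof}

\section{Completeness}\label{sec:comp}

Let $W$ witness that $\mc{L}$ is complete. Put $r=\lfloor\frac14\log h\rfloor\ge1$ and $S_i=S_i(W)$, so that $|S_i|\le r$. Let
\[
H=\{c\in[h]:\Pr_i[c\in S_i]\le2r/h\}.
\]
Since $\sum_c\Pr_i[c\in S_i]\le r$, we have $|H|\ge h/2\ge8^r$. Place the tournament of Lemma~\ref{lem:tour} on $H$. For each $j\in[N]$, choose $c_j\in H$ that beats every element of $S_j\cap H$. Define
\[
\mc{C}_1=\bigvee_{j\in[N]}\ \bigvee_{(i,d,p):\,P_{i,p}\subseteq W}\mb{X}_j(c_j,i,d,p),
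\qquad
\mc{C}_2=\bigvee_{j\in[N]}\ \bigvee_{(i,d,p):\,P_{i,p}\subseteq W}\mb{Y}_j(c_j,i,d,p).
\]

Fix the random choices in Figure~\ref{fig:dist}. Since $W$ passes test $i$, some $P_{i,p}$ lies in $W$. The coordinate $\mb{X}_j(c_j,i,d,p)$ of $\mb{x}^1$ equals $1$, so $\mc{C}_1(\mb{x}^1)=1$. By symmetry $\mc{C}_2(\mb{x}^1)=1$.

Suppose that $\mc{C}_1(\mb{x}^0)=1$. Then $\Gamma_i$ has an index of color $c_j$ whose pattern lies in $W$. That pattern meets $M_{i,c_j}$. Hence $c_j\in S_i\cap H$, and $c_i$ beats $c_j$. By symmetry, $\mc{C}_2(\mb{x}^0)=1$ implies that $c_j$ beats $c_i$. The two conclusions are incompatible, so $(\mc{C}_1\wedge\mc{C}_2)(\mb{x}^0)=0$.

Finally, $\mc{C}_1$ errs only when $a=0$ and $c_j\in S_i$. As $c_j\in H$ and $i$ is independent of $j$, this has probability at most $r/h\le\frac12h^{-1/2}$.

\section{Soundness Analysis}\label{sec:sound}

Let $\mb{w}\in\R^{\Omega}$ be a coefficient vector for one page, and let $c$ be a color. Define
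\[
\mu_{\mb{w},c}(i,d)=\max_{p\in[F]}|\mb{w}(c,i,d,p)|,
\qquad
K_{\mb{w},c}(i,d)=\big|\{v\in\Gamma_i:|\mb{w}(v)|\ge\mu_{\mb{w},c}(i,d)\}\big|.
\]
Thus $K_{\mb{w},c}$ counts the noise coordinates that are at least as heavy as all signal coordinates of color $c$. The next lemma, proved in Section~\ref{sec:struct}, says that this count is usually large, whatever the coefficients are.

\begin{lemma}\label{lem:struct}
For all $\mb{w}$, $c$ and real $y\ge0$, a uniform pair $(i,d)$ satisfies
\[
\Pr[K_{\mb{w},c}(i,d)\le y]\le\rho\,(1+y/D).
\]
\end{lemma}

Let $g$ be a halfspace. Move from $\mb{x}^0$ to $\mb{x}^1$ in $2h$ steps, each of which switches on the $F$ signal coordinates of one color in one of the two pages. Then $\sep(g)$ is at most the sum, over the steps, of the probability that the step changes $g$.

By symmetry, consider the step for color $c$ in page $\mb{X}_j$. Condition on $j$, and let $\mb{w}$ be the coefficients of $g$ on that page. The pair $(i,d)$ is still uniform. Write $\mu=\mu_{\mb{w},c}(i,d)$ and $K=K_{\mb{w},c}(i,d)$.

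Now condition on all choices except $\mb{z}$. Before the step, the linear form of $g$ equals $\sum_{v\in\Gamma_i}\mb{w}(v)\mb{z}(v)$ plus a constant. The step adds a constant of magnitude at most $F\mu$. If $\mu=0$, it does not change $g$. Otherwise it changes $g$ only if the sum lies in a fixed interval $[\theta,\theta+F\mu)$. Dividing by $\mu$ shows that this has probability at most $F\beta_{\mc{N}}(K)$. So, given $j$, the step changes $g$ with probability at most
\begin{equation}\label{eq:step}
\E_{i,d}\big[\min\{1,F\beta_{\mc{N}}(K)\}\big].
\end{equation}

\textbf{Proof of (a).} By Lemma~\ref{lem:struct}, the quantity \eqref{eq:step} is at most $\Pr[K\le D]+F\beta_{\mc{N}}(D)\le2\rho+F\beta_{\mc{N}}(D)$. Sum over the $2h$ steps.

\textbf{Proof of (b).} By Lemma~\ref{lem:LO}, the quantity \eqref{eq:step} is at most $F\,\E[(K+1)^{-1/2}]$. Using Lemma~\ref{lem:struct} with $D=N$, and $\rho\ge1/N$, we get
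\[
\E[(K+1)^{-1/2}]=\int_0^1\Pr[K+1\le u^{-2}]\,du\le\frac1N+\int_{1/N}^1\rho\Big(1+\frac1{Nu^2}\Big)du\le3\rho.
\]
Again sum over the steps.

\textbf{Proof of (c).} Negating $g$ does not change $\sep(g)$, so let $g$ be an \OR\ of literals. Suppose that it contains a negated variable. Then $g$ is $1$ on both points unless the page of that variable is one of the two chosen pages. This gives $\sep(g)\le1/N\le\rho$.

Otherwise $g$ is monotone. It separates the pair only if it contains a signal coordinate and no noise coordinate. Suppose that this signal coordinate has color $c$ and lies in $\mb{X}_j$. Let $\mb{w}$ be the indicator vector of the variables of $g$ in that page. Then $\mu_{\mb{w},c}(i,d)=1$ and $K_{\mb{w},c}(i,d)=0$. For each fixed $j$ this has probability at most $\rho$, by Lemma~\ref{lem:struct}. Summing over the colors and the two sides completes the proof of Theorem~\ref{thm:red}.

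\section{Main Structural Lemma}\label{sec:struct}

We first bound the length of a sequence of patterns in which the noise of each test avoids all earlier patterns.

\begin{claim}\label{cl:chain}
Fix a color $c$. Let $(i_1,p_1),\dots,(i_J,p_J)$ have distinct tests $i_k$, and suppose that $P_{i_{k'},p_{k'}}\cap M_{i_k,c}=\emptyset$ whenever $k'<k$. Then $J\le\rho N$.
\end{claim}
\begin{proof}
Let $W_k=\bigcup_{k'<k}P_{i_{k'},p_{k'}}$, so that $c\notin S_{i_k}(W_k)$. These sets form an increasing chain, and hence take at most $|U|+1$ values. The indices $k$ at which $W_k$ equals a given set $W$ form an interval. Every index in the interval, except possibly the last, has $P_{i_k,p_k}\subseteq W_{k+1}=W$, so its test is $(W,c)$-bad. The interval therefore has at most $\sigma(\mc{L})N+1$ elements. Thus $J\le(|U|+1)(\sigma(\mc{L})N+1)=\rho N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
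Let $\mc{B}$ be the set of pairs $(i,d)$ with $K_{\mb{w},c}(i,d)\le y$. For each such pair, fix a \emph{representative} $(c,i,d,p)$ at which the maximum $\mu_{\mb{w},c}(i,d)$ is attained.

Repeat the following until no pair of $\mc{B}$ remains. Select a remaining pair $(i,d)$ with the smallest value of $\mu_{\mb{w},c}$. Delete all pairs with test $i$, and all pairs whose representative lies in $\Gamma_i$.

There are at most $D$ deletions of the first kind. By minimality, each deletion of the second kind corresponds to a distinct coordinate counted by $K_{\mb{w},c}(i,d)$, so there are at most $y$ of those. Hence at least $|\mc{B}|/(D+y)$ pairs are selected.

A pair selected after $(i,d)$ has a different test, and its representative lies outside $\Gamma_i$. So the pattern of that representative avoids $M_{i,c}$. In reverse order of selection, the representatives therefore satisfy the hypothesis of Claim~\ref{cl:chain}. We conclude that $|\mc{B}|\le\rho N(D+y)$, and divide by $ND$.
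\end{proof}

\section{Hardness of Colored Pattern Cover}\label{sec:cpc}

Both parts of Theorem~\ref{thm:cpc} start from a non-adaptive PCP verifier for 3SAT with an alphabet $\Sigma$. An atom is a pair (proof position, symbol). A proof is then a set of atoms, and so is a \emph{view}, meaning an assignment to the positions queried in one run. For a set of atoms $W$, let $W_q\subseteq\Sigma$ be its set of symbols at position $q$.

\begin{observation}\label{obs:list}
Suppose that the verifier makes at most $t$ queries and accepts every proof with probability at most $\delta$. For any $W$ and $K\ge1$, the probability that $W$ contains an accepting view and $|W_q|\le K$ at all queried positions is at most $K^t\delta$.
\end{observation}

To see this, form a proof by choosing a uniform symbol from each non-empty $W_q$, independently, and arbitrary symbols elsewhere. Each run of the stated kind accepts it with probability at least $K^{-t}$.

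We use two operations on tests.

\emph{Products.} A pattern of the product of $m$ tests is a union of one pattern from each factor. Its color class $c$ is the union of the factors' classes $c$. A set $W$ passes the product if and only if it passes every factor, and the colors it meets are those that it meets in some factor. In particular, the product is $(W,c)$-bad if and only if every factor is.

\emph{Padding.} To give all tests the same number of patterns, we include in $U$ one extra atom $\star$. At the end of the construction we add it to every color class and pad with the pattern $\{\star\}$. No test is bad for a set containing $\star$, and other sets are unaffected. So padding preserves completeness and $\sigma(\mc{L})$.

\subsection{The Polynomial Time Reduction}

\begin{theorem}[\cite{DFKRS11}; see {\cite[Theorem 1.5]{DHK15}}]\label{thm:dfkrs}
Let $\delta=2^{-\log^{2/3}s}$. There is a PCP verifier for 3SAT with $O(\log s)$ random bits, a constant number $t$ of queries, an alphabet of size $\delta^{-O(1)}$, perfect completeness, and soundness error $\delta$.
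\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:cpc}(i)]
Use this verifier, so that $|U|=s^{O(1)}$. Let $h$ be the largest power of two with $h^{2t+1}\le1/\delta$. Then $\log h=\Theta(\log^{2/3}s)$.

A \emph{basic test} is indexed by a random string of the verifier and a seed for a pairwise independent function $\kappa:\Sigma\to[h]$. Its patterns are the accepting views. Its color class $c$ consists of the atoms $(q,\alpha)$ with $q$ queried and $\kappa(\alpha)=c$. There are $s^{O(1)}$ basic tests.

Place on them the expander of Theorem~\ref{thm:exp} with $\lambda=1/h$. Let $A=2s^2(|U|+1)$, and let $m$ be the least integer with $(3/h)^m\le1/A$. Then $m=O(\log^{1/3}s)$. For each walk with $m$ vertices, the instance contains $A$ copies of the product of the basic tests on that walk. We have $N=s^{O(1)}h^{O(m)}=s^{O(1)}$ and $F=|\Sigma|^{tm}=s^{O(1)}$, so the construction takes polynomial time.

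If the formula is satisfiable, a correct proof passes all tests. It meets at most $tm\le\frac14\log h$ colors in each, so the instance is complete.

Suppose that the formula is unsatisfiable, and fix $W$ and $c$. Consider a random string that queries a position $q$ with $|W_q|>h^2$. By Chebyshev's inequality, $c\notin\kappa(W_q)$ with probability at most $h/|W_q|\le1/h$. By Observation~\ref{obs:list}, the probability that no such position is queried and $W$ passes is at most $h^{2t}\delta\le1/h$. So at most a $2/h$ fraction of the basic tests are $(W,c)$-bad. Theorem~\ref{thm:exp}(i) gives $\sigma(\mc{L})\le(3/h)^m\le1/A$. Since $N\ge A$, we obtain $\rho(\mc{L})\le s^{-2}$.
\end{proof}

\subsection{A Verifier with Few Accepting Views}

For part (ii) we need a large alphabet and a number of accepting views that is a small power of the inverse soundness error. We use the graph test of Samorodnitsky and Trevisan~\cite{ST00} on Hadamard codes, following Khot~\cite{Kho01}, and run many copies in parallel. The analysis adapts that of H{\aa}stad and Wigderson~\cite{HW03}.

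\begin{lemma}\label{lem:pcp}
For every integer $k\ge3$ there is $C\ge1$ such that, for every $b\ge1$, 3SAT has a verifier with the following properties. It runs in time $\mathrm{poly}(s,b)$ and makes at most $k^2$ queries to a proof of length at most $s^{Cb}$ over the alphabet $\F_2^b$. Each run has at most $2^{2kb}$ accepting views. The completeness is at least $2^{-b/(2k^2)}$, and the soundness error is at most $2^{-(k^2-2k)b}$.
\end{lemma}

\begin{proof}
Consider systems of linear equations over $\F_2$ with three variables in each equation. For every constant $\eta>0$, it is \NP-hard to distinguish systems in which a $1-\eta$ fraction of the equations can be satisfied from those in which at most a $1/2+\eta$ fraction can~\cite{Has01}. We will have $\eta\le1/6$.

In the associated game $G$, the first prover receives a random equation and answers with one of its four solutions. The second receives a random variable of that equation and answers with a bit. They win if the answers agree. In the NO case the value of $G$ is at most $8/9$. By the parallel repetition theorem~\cite{Raz98}, the value of $G^u$ is then at most $2^{-\gamma_0u}$ for all $u\ge1$, where $\gamma_0>0$ is an absolute constant. Fix $u=\lceil2k^4/\gamma_0\rceil$, and then fix $\eta$ with $1-ku\eta\ge2^{-1/(2k^2)}$.

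Identify a solution of an equation with the values of its first two variables. For a pair of questions $(e,x)$ in $G^u$, the first answer is then some $z\in\F_2^{2u}$. The matching second answer is $Az+a\in\F_2^u$, where the matrix $A$ and the vector $a$ depend only on $(e,x)$.

\emph{The verifier.} A proof position is a sequence $(e^\tau,y^\tau)_{\tau\in[b]}$, where each $e^\tau$ is a $u$-tuple of equations and $y^\tau\in\F_2^{2u}$. There are at most $s^{Cb}$ positions. Independently for each $\tau\in[b]$, the verifier samples:
\begin{itemize}
\item a question $x^\tau$ for the second prover of $G^u$;
\item questions $e^\tau_1,\dots,e^\tau_k$ for the first prover, independently given $x^\tau$, with associated maps $z\mapsto A^\tau_jz+a^\tau_j$;
\item independent uniform vectors $\xi^\tau_1,\dots,\xi^\tau_k\in\F_2^u$ and $y^\tau_1,\dots,y^\tau_k\in\F_2^{2u}$.
\end{itemize}
For each $(i,j)\in[k]^2$ it queries the position
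\[
\big(e^\tau_j,\ y^\tau_j+(A^\tau_j)^{\top}\xi^\tau_i\big)_{\tau\in[b]}.
\]
Let $R^\tau_{ij}$ be the $\tau$th bit of the answer plus $\langle\xi^\tau_i,a^\tau_j\rangle$. The verifier accepts if every matrix $R^\tau$ belongs to the space
\[
\mc{K}=\{(p_i+q_j)_{i,j}:p,q\in\F_2^k\}.
\]
This space has dimension $2k-1$, which gives the bound on the number of accepting views.

\emph{Completeness.} Fix an assignment satisfying a $1-\eta$ fraction of the equations. Let $z_e$ list its values on the first two variables of each equation in $e$. At position $(e^\tau,y^\tau)_\tau$ write the symbol $(\langle y^\tau,z_{e^\tau}\rangle)_\tau$. With probability at least $(1-ku\eta)^b$, all sampled equations are satisfied. In that event
\[
R^\tau_{ij}=\langle y^\tau_j,z_{e^\tau_j}\rangle+\langle\xi^\tau_i,A^\tau_jz_{e^\tau_j}+a^\tau_j\rangle,
\]
and $A^\tau_jz_{e^\tau_j}+a^\tau_j$ is the assignment to $x^\tau$, which does not depend on $j$. So $R^\tau\in\mc{K}$.

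\emph{Soundness.} Fix a proof in the NO case. Since $\dim\mc{K}^\perp=(k-1)^2$, the acceptance probability is
\begin{equation}\label{eq:acc}
2^{-(k-1)^2b}\sum_{\chi\in(\mc{K}^\perp)^b}\E\Big[\prod_{i,j}(-1)^{\sum_\tau\chi^\tau_{ij}R^\tau_{ij}}\Big].
\end{equation}
Consider a $\chi$ with $\nu\ge1$ non-zero components $\chi^\tau$. For some entry $(i,j)$, the set $S=\{\tau:\chi^\tau_{ij}=1\}$ has size at least $\nu/k^2$. Fix all the verifier's choices for $\tau\notin S$. Write $x,e,\xi,y$ for the concatenations of $x^\tau,e^\tau_j,\xi^\tau_i,y^\tau_j$ over $\tau\in S$, and $\omega$ for the remaining choices. Then $(e,x)$ is a random pair of questions in $G^{u|S|}$, with an associated map $z\mapsto Az+a$. Given $x$, the variable $\omega$ is independent of $e$.

The product in \eqref{eq:acc} splits into three $\pm1$-valued factors.
\begin{itemize}
\item The entry $(i,j)$ contributes $g_e(y+A^\top\xi)(-1)^{\langle\xi,a\rangle}$, where the function $g_e$ depends only on $e$.
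\item The entries outside column $j$ do not involve $e$ or $y$. They contribute some $\phi_{x,\omega}(\xi)$.
\item The other entries of column $j$ do not involve $\xi$. They contribute some $\psi_{x,e,\omega}(y)$.
\end{itemize}
Expand $g_e$ in its Fourier series. By Cauchy--Schwarz and Parseval, the expectation over $\xi$ and $y$ has magnitude
\[
\Big|\sum_z\wh g_e(z)\,\wh\phi_{x,\omega}(Az+a)\,\wh\psi_{x,e,\omega}(z)\Big|
\le\Big(\sum_z\wh g_e(z)^2\,\wh\phi_{x,\omega}(Az+a)^2\Big)^{1/2}.
\]
Let the first prover answer $z$ with probability $\wh g_e(z)^2$. Let the second sample $\omega$ given $x$ and answer $z'$ with probability $\wh\phi_{x,\omega}(z')^2$. The expectation of the last sum is their probability of winning $G^{u|S|}$, which is at most $2^{-\gamma_0u|S|}$.

By Jensen's inequality, the expectation for $\chi$ in \eqref{eq:acc} therefore has magnitude at most $2^{-\gamma_0u\nu/(2k^2)}\le2^{-k^2\nu}$. Summing over $\chi$, the acceptance probability is at most
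\[
2^{-(k-1)^2b}\big(1+|\mc{K}^\perp|\,2^{-k^2}\big)^b\le2^{-(k^2-2k)b}.\qedhere
\]
\end{proof}

\subsection{The Quasi-polynomial Time Reduction}

We now sample products of tests at random, as Zuckerman~\cite{Zuc96} did for clique.

\begin{proof}[Proof of Theorem~\ref{thm:cpc}(ii)]
Choose $k$ so that $t=k^2$ satisfies $t-2k-6\ge(2k+1)/\eps$. With $C$ from Lemma~\ref{lem:pcp}, set
\[
m=\lceil C\log s\rceil+2,\quad r=4t^2m,\quad h=2^{4r},\quad b=t\log h,\quad Q=2^{bm},\quad N=Q^{t-2k-6}.
\]
Use the verifier of Lemma~\ref{lem:pcp} with this value of $b$. Then $h\le|U|\le Q-1$, and the completeness of the verifier is at least $h^{-1/2}$.

A random \emph{basic test} is formed from $h$ independent runs of the verifier. Its patterns are the accepting views of these runs, so a set passes it by containing an accepting view of any one run. Each atom at a queried position independently receives at most one color, each color having probability $h^{-3}$. These colors define the color classes. The instance consists of $N$ independent tests, each of which is a product of $m$ independent basic tests.

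We may take $F=(h2^{2kb})^m\le Q^{2k+1}\le N^\eps$. Also $h\le Q\le N^\eps$ and $N\ge s$. Finally,
\[
\log N\le tbm=16t^4m^2=r^2.
\]
So $h\ge2^{4\sqrt{\log N}}$, and the running time is $2^{O(m^2)}=s^{O(\log s)}$.

Suppose that the formula is satisfiable, and let $W$ be a proof accepted with probability at least $h^{-1/2}$. It fails a basic test with probability at most $e^{-\sqrt h}=o(1/(mN))$. In one product test there are at most $mht$ independent opportunities to color an atom of $W$, each taken with probability $h^{-2}$. The probability that $r$ or more are taken is at most
\[
(mt/h)^r\le h^{-r/2}=Q^{-2t}\le N^{-2}.
\]
Since $r=\frac14\log h$, the instance is complete with probability $1-o(1)$.

Suppose that the formula is unsatisfiable, and fix $W$ and $c$. If a basic test queries a position with $|W_q|>h^4$, then $W$ avoids color $c$ with probability at most $(1-h^{-3})^{h^4}\le e^{-h}$. For the remaining case, apply Observation~\ref{obs:list} to each of the $h$ runs. As $h^t=2^b$, a basic test is $(W,c)$-bad with probability at most
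\[
e^{-h}+h\cdot h^{4t}\cdot2^{-(t-2k)b}\le2^{-(t-2k-6)b}.
\]
Each product test is thus $(W,c)$-bad with probability at most $1/N$. The probability that $|U|$ or more of them are bad is at most $\binom{N}{|U|}N^{-|U|}\le1/|U|!$. There are only $h2^{|U|}=o(|U|!)$ pairs $(W,c)$. So with probability $1-o(1)$ we have $\sigma(\mc{L})\le|U|/N$, and then
\[
\rho(\mc{L})\le(|U|+1)^2/N\le Q^2/N\le N^{-1+\eps}.\qedhere
\]
\end{proof}

\section{Matching Algorithms}\label{sec:alg}

We prove Theorem~\ref{thm:alg}. Negate the labels and treat the $2n$ literals as variables. The labels are then given by $\mc{C}_1\wedge\mc{C}_2$ for two monotone \OR s. Halfspaces and \OR s in these variables are halfspaces and negated \AND s in the original ones.

Let $p\in(0,1)$ be a parameter and put $\kappa=\lceil4pn\rceil$. We build an ordered list of rules, and a point is classified by the first rule that applies to it. Let $S$ be the set of input points to which no rule applies yet. A variable is \emph{heavy} if it equals $1$ on at least $p|S|$ points of $S$, and \emph{light} otherwise. While $S$ is non-empty, perform one of the following rounds.

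\begin{enumerate}
\item Suppose that, for some heavy variable $x_v$, the points of $S$ with $x_v=1$ are labeled by a monotone \OR\ $\mc{C}$. Add the rule ``if $x_v=1$, output $\mc{C}(\mb{x})$''. To test this condition it suffices to try the \OR\ of all variables that vanish on the $0$-labeled points of $S$ with $x_v=1$.
\item Otherwise, every variable of $\mc{C}_1$ is light, since a heavy one would qualify above with $\mc{C}=\mc{C}_2$. The same holds for $\mc{C}_2$. So the label is determined by the restriction $\bar{\mb{x}}$ of $\mb{x}$ to the light variables. Call $\mb{x}$ \emph{sparse} if $\bar{\mb{x}}$ has at most $\kappa$ ones. By Markov's inequality, at least half of $S$ is sparse. Add a rule, described below, that applies to exactly the sparse points of $S$ and labels them correctly.
\end{enumerate}

There are $O(p^{-1}\log(2T))$ rounds of the first kind, each using two \OR s. There are $O(\log(2T))$ rounds of the second kind.

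\textbf{The second rule with halfspaces.} One halfspace tests sparsity. It remains to separate the distinct restrictions of sparse points of $S$ by halfspaces, since the label can then be read from a table.

Choose a vector $\mb{r}$ of $4$-wise independent uniform signs and a uniform integer $\theta\in[-4\sqrt\kappa,4\sqrt\kappa]$. Consider the halfspace $\langle\mb{r},\bar{\mb{x}}\rangle\ge\theta$. For distinct sparse restrictions $\bar{\mb{x}},\bar{\mb{y}}$, the variable $Z=\langle\mb{r},\bar{\mb{x}}-\bar{\mb{y}}\rangle$ satisfies
\[
\Pr[Z\ne0]\ge(\E Z^2)^2/\E Z^4\ge1/3.
\]
By Chebyshev's inequality, both $\langle\mb{r},\bar{\mb{x}}\rangle$ and $\langle\mb{r},\bar{\mb{y}}\rangle$ lie in the range of $\theta$ except with probability $1/8$. When these two integers differ, the halfspace separates the pair if $\theta$ equals the larger one. So each pair is separated by an $\Omega(\kappa^{-1/2})$ fraction of a family of polynomial size. Greedy selection separates all pairs with $O(\sqrt\kappa\log(2T))$ halfspaces. Taking $p=n^{-1/3}$ proves part (i).

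\textbf{The second rule with \OR s.} Here we recover $\bar{\mb{x}}$ by the standard elimination method of group testing. Let $q\in[1/(4\kappa),1/(2\kappa)]$ be a power of two. Form a random \OR\ by including the light variables pairwise independently, each with probability $q$. If $\mb{x}$ is sparse and $x_v=0$ for a light $v$, this \OR\ contains $v$ and vanishes on $\mb{x}$ with probability at least $q(1-\kappa q)\ge1/(8\kappa)$. Greedy selection gives $O(\kappa\log(nT))$ \OR s that serve all such pairs $(\mb{x},v)$ with $\mb{x}\in S$.

For light $v$, set $\tilde x_v=0$ if some selected \OR\ contains $v$ and vanishes on $\mb{x}$, and set $\tilde x_v=1$ otherwise. Then $\tilde{\mb{x}}\ge\bar{\mb{x}}$ always, with equality for sparse $\mb{x}\in S$. Hence a point of $S$ is sparse exactly when $\tilde{\mb{x}}$ has at most $\kappa$ ones.

Let $\Psi$ be the \OR\ of all terms $x_v\wedge x_{v'}$, with $v,v'$ light and possibly equal, that vanish on the $0$-labeled points of $S$. It contains every term in the expansion of $\mc{C}_1\wedge\mc{C}_2$, so it is correct on $S$. The rule is ``if $\tilde{\mb{x}}$ has at most $\kappa$ ones, output $\Psi(\tilde{\mb{x}})$''. It depends only on the selected \OR s. Taking $p=n^{-1/2}$ proves part (ii).

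The hypothesis of part (ii), with output $0$ when no rule applies, is described by $O(n^2\log^2(nT))$ bits. By Occam's razor~\cite{BEHW87}, running the algorithm on $T=\mathrm{poly}(n/\eps)$ random examples gives error at most $\eps$ with high probability. This completes the proof of Theorem~\ref{thm:alg}.

\appendix

\section{Derandomized Small Ball Probability}\label{sec:LO}

We prove Lemma~\ref{lem:dLO}. Hashing coordinates into buckets and using limited independence within each bucket is standard in generators for halfspaces~\cite{MZ13,GKM15}. Those generators have super-logarithmic seed length at polynomially small error. We only need anti-concentration, and we obtain it by making many bucket sums lie at different scales.

\textbf{Construction.} Let $\Lambda=2^{21}$, and let $L$ be a power of two with $\Lambda^{2L}\le K<\Lambda^{4L}$. For $j\in[L]$ put $p_j=L\Lambda^{-(L+j)}/16$. Make the following three choices independently.
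\begin{enumerate}
\item Choose a pairwise independent function $\pi:[n]\to[L]$.
\item For each $j\in[L]$, choose $\xi^j\in\{-1,0,1\}^n$ with $4$-wise independent entries, each equal to $1$ with probability $p_j/2$ and to $-1$ with probability $p_j/2$. Since $2/p_j$ is a power of two bounded by $32n$, a seed of $O(\log n)$ bits suffices. The $L$ seeds are the successive vertices of a walk on the expander of Theorem~\ref{thm:exp} with $\lambda=1/2$.
\item Choose uniform signs $\tau_1,\dots,\tau_L$.
\end{enumerate}
Set $z_i=1$ if $\xi^{\pi(i)}_i=\tau_{\pi(i)}$, and $z_i=0$ otherwise. There are $\mathrm{poly}(n)$ equally likely outcomes. For any $\mb{w}$,
\begin{equation}\label{eq:bucket}
\langle\mb{w},\mb{z}\rangle=B_0+\frac12\sum_{j=1}^L\tau_jB_j,
\qquad\text{where }B_j=\sum_{i:\pi(i)=j}w_i\xi^j_i\ \text{ for }j\in[L],
\end{equation}
and $B_0$ does not depend on the signs $\tau_j$.

\textbf{The scales.} Suppose that $\mb{w}$ has at least $K$ entries of magnitude at least $1$. The function
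\[
\Phi(\theta)=\sum_i\min\{1,w_i^2/\theta^2\}
\]
is continuous, non-increasing, tends to $0$, and has $\Phi(1)\ge K$. So there are $\theta_0>\theta_1>\dots>\theta_L\ge1$ with $\Phi(\theta_j)=\Lambda^{L+j}$.

Let $\Phi_j$ be the same sum restricted to $\pi(i)=j$. Over the choice of $\pi$, the value $\Phi_j(\theta)$ has mean $\Phi(\theta)/L$ and variance at most its mean. By Chebyshev's inequality, except with probability $8L^2\Lambda^{-L}$, every $j\in[L]$ satisfies
\begin{equation}\label{eq:scales}
\frac1{32}\le p_j\Phi_j(\theta_j)\le\frac3{32},\qquad p_j\Phi_j(\theta_{j-1})\le\frac1\Lambda.
\end{equation}
Fix such a $\pi$. Call $j$ \emph{good} if $\theta_j/16\le|B_j|\le\theta_{j-1}/32$.

\begin{claim}
Each $j\in[L]$ is good with probability at least $2^{-11}$ over its seed.
\end{claim}
\begin{proof}
Given a threshold $\theta$, call an index $i$ in bucket $j$ \emph{large} if $|w_i|\ge\theta$. Let $\alpha$ be $p_j$ times the number of large indices. Let $Z=\sum_iw_i\xi^j_i/\theta$, summed over the other indices of the bucket, and let $v=\E Z^2$. Then $\alpha+v=p_j\Phi_j(\theta)$.

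First take $\theta=\theta_j$, and suppose that $\alpha\ge2^{-9}$. Condition on $\xi^j_i\ne0$ for one large $i$. The probability that another large index is non-zero, or that $|Z|>1/2$, is at most $\alpha+4v\le3/8$ by \eqref{eq:scales}. The events that $i$ is the only non-zero large index are disjoint. Summing over $i$ gives $\Pr[|B_j|\ge\theta_j/2]\ge\alpha/2\ge2^{-10}$.

If instead $\alpha<2^{-9}$, then $v\ge2^{-6}$. We have $\E Z^4\le v+3v^2\le2v$, so the Paley--Zygmund inequality gives $\Pr[Z^2\ge v/4]\ge v/4\ge2^{-8}$. Some large index is non-zero with probability at most $\alpha$. Hence $\Pr[|B_j|\ge\theta_j/16]\ge2^{-9}$.

In both cases the lower bound on $|B_j|$ holds with probability at least $2^{-10}$. Now take $\theta=\theta_{j-1}$. By Chebyshev's inequality and \eqref{eq:scales},
\[
\Pr[|B_j|>\theta_{j-1}/32]\le\alpha+2^{10}v\le2^{10}/\Lambda=2^{-11}.\qedhere
\]
\end{proof}

By Theorem~\ref{thm:exp}(ii), at least $2^{-12}L$ indices are good, except with probability $2e^{-\Omega(L)}$. Fix such a walk, and fix the signs $\tau_j$ of the indices that are not good.

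For good indices $j<j'$ we have $|B_{j'}|\le\theta_j/32\le|B_j|/2$, and every good $j$ has $|B_j|\ge1/16$. So each good $|B_j|$ exceeds the sum of the later good ones by at least $1/16$. Distinct choices of the remaining signs therefore give values of \eqref{eq:bucket} that differ by at least $1/16$. At most $16$ of these values lie in a half-open interval of length $1$. Altogether,
\[
\beta_{\mc{N}}(K)\le8L^2\Lambda^{-L}+2e^{-\Omega(L)}+16\cdot2^{-2^{-12}L}.
\]
Since $L=\Theta(\log K)$, this is at most $K^{-\gamma_1}$ for some constant $\gamma_1>0$ and all sufficiently large $K$. \qed

\end{document}
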